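\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\RR{\mathbb R}\def\ZZ{\mathbb Z}\def\Sd{\mathbb S^d}\def\TT{\mathbb T}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\YY{\mathbb Y}
\def\cH{\mathcal H}\def\cA{\mathcal A}\def\cP{\mathcal P}\def\cE{\mathcal E}
\def\cG{\mathcal G}\def\cS{\mathcal S}\def\cU{\mathcal U}
\def\Hol{\mathrm{Hol}}\def\Id{\mathrm{Id}}\def\eps{\varepsilon}\def\one{\mathbf 1}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\tr}{tr}

\title{Linearized Analytic Networks on the Sphere with Integer Coefficients:\\ Finite Precision Costs One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearized shallow networks $\sum_{j=1}^na_j\sigma(\theta_j\cdot\eta)$ with an analytic activation such as $\tanh$ approximate $\cH^r(\Sd)$ in $\cH^s(\Sd)$ at the optimal order $n^{-(r-s)/d}$. They do so through exponentially large coefficients that almost cancel. We ask what remains when each coefficient has only $b$ bits. For independent uniform directions, and coefficients that are a common scale factor times integers in $[-A,A]$, we prove that the worst-case error is almost surely of exact order
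\[
\min\big\{n^{\frac1d},\ (nb)^{\frac1{d+1}}\big\}^{-(r-s)},\qquad b=\log_2(2A+1).
\]
Thus the values $-1,0,1$ already give the rate $n^{-(r-s)/(d+1)}$ for every $r>s$. No fixed number format gives a better order, and the order of real coefficients is recovered exactly when $b\gtrsim n^{1/d}$. For $b=o(n^{1/d})$ our upper and lower bounds differ by less than one bit per neuron, which determines the asymptotic constant when $b\to\infty$. We obtain the corresponding exponential rates for analytic targets. For targets with the same analyticity parameter as the activation, the networks are optimal among all codes, up to one bit per neuron. The proofs rest on a covering estimate and a matching separation estimate for integer combinations of random neurons.
\end{abstract}

\section{Introduction}

In a linearized shallow network the inner parameters are chosen in advance and only the outer coefficients depend on the target. On the unit sphere $\Sd\subset\RR^{d+1}$, an activation $\sigma$ and directions $\theta_1,\dots,\theta_n\in\Sd$ give the space
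\[
L_n^\sigma=\{f_a:a\in\RR^n\},\qquad f_a(\eta)=\sum_{j=1}^na_j\sigma(\theta_j\cdot\eta).
\]
A stored network takes its coefficients from a finite alphabet $\cA\subset\RR$. Allowing one common scale factor leads to the class
\[
L_n^\sigma(\cA)=\{\Delta f_a:\ \Delta>0,\ a\in\cA^n\}.
\]
Our main example is the fixed-point alphabet $\ZZ_A=\{-A,\dots,A\}$, which uses $b=\log_2(2A+1)$ bits per neuron.

Approximation from $L_n^\sigma$ with analytic $\sigma$ goes back to Mhaskar, Narcowich and Ward \cite{MNW}. Recently Li, Mao and Xu \cite{LMX} showed that the nonzero ultraspherical coefficients of $\tanh$ and several other activations satisfy $|\widehat\sigma(m)|\simeq m^\alpha\rho^{-m}$. For quasi-uniform directions and targets of the appropriate parity, they deduced that
\begin{equation}\label{eq:LMX}
\|f-f_a\|_{\cH^s}\lesssim n^{-\frac{r-s}d}\|f\|_{\cH^r}
\quad\text{for some $a$ with}\quad
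\sqrt n\,\|a\|_2\lesssim\rho^{Cn^{1/d}}\|f\|_{\mathcal L^2}.
\end{equation}
They also obtained the rate with $n/\log n$ in place of $n$ for random directions, and mentioned quantization as a topic for further study.

The exponential factor in \eqref{eq:LMX} reflects cancellation. A unit harmonic of degree $m$ requires coefficients of total size about $\rho^m$, whose contributions to the low degrees must cancel. Rounding each coefficient to $b$ bits preserves this cancellation only for degrees of order $b$, up to logarithmic terms. We therefore ask: \emph{can additional neurons take the place of the missing digits, and at what exchange rate?}

Finite-bit representations of smooth functions on the sphere were constructed in \cite{Mh}. Mao and Xu \cite{MX} compare approximation methods, including linearized ReLU$^k$ networks, by their total number of bits. On Euclidean domains, Fu and Wang \cite{FW} let the slope of the sigmoid grow with $n$ and obtain polynomially bounded coefficients, so rounding to $O(\log n)$ bits suffices in their setting. Here the activation is fixed.

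With a fixed alphabet, the usual tool is noise shaping. It gives high-order and exponential accuracy for bandlimited functions on the line \cite{DD,Gu}, and random samples are treated in \cite{JKLR}. G\"unt\"urk and Li \cite{GL} use it to approximate $C^r$ functions on a cube, away from the boundary, by $\pm1$ combinations of $n$ Bernstein polynomials with error $O(n^{-r/(2d)})$. They then implement these combinations by deep one-bit networks. Approximation by polynomials with integer coefficients is a classical relative of the problem \cite{Fe}. We know of no earlier algebraic rate for $L_n^\sigma(\cA)$ with a fixed alphabet and the activations of \cite{LMX}, and of no lower bound beyond metric entropy.

Our first contribution identifies, for independent uniform directions, the harmonic degree that a quantized network can resolve. For an alphabet with $Q$ elements the relevant quantity is
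\begin{equation}\label{eq:M}
M(n,Q)=\Big(\frac{(d+1)\,n\log Q}{\gamma\log\rho}\Big)^{\frac1{d+1}},
\end{equation}
where $\gamma=1/d!$ for odd or even activations and $\gamma=2/d!$ when both parities occur. Let $b=o(n^{1/d})$. Theorem~\ref{thm:cover} implies that $L_n^\sigma(\ZZ_A)$ reproduces all degrees below $(1-\eps)M(n,A+1)$ with exponential accuracy. Theorem~\ref{thm:sep} implies that each of its elements is almost orthogonal to the degrees above $(1+\eps)M(n,2A+1)$. For $\tanh$ on $\mathbb S^2$, for instance, $M(n,2^b)\approx1.50\,(nb)^{1/3}$.

Our second contribution is the resulting approximation theory. For every precision, the worst-case error on the Sobolev ball has exact order
\[
\min\big\{n^{\frac1d},\ (nb)^{\frac1{d+1}}\big\}^{-(r-s)}.
\]
Neurons and bits are thus interchangeable until the Kolmogorov width is reached. Accuracy $\eps$ costs $\eps^{-(d+1)/(r-s)}$ bits in total, whereas the metric entropy of the ball is only of order $\eps^{-d/(r-s)}$. The lower bound therefore cannot be proved by counting networks alone. We also find the exponential rates for analytic targets, and show that the rate in \eqref{eq:LMX} is attained with integer coefficients.

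The closest methods come from random subset sums \cite{Lu,Be}, which have been used to prune networks \cite{Pe}, and from random vector balancing \cite{TMR}. The basic multidimensional results there concern Gaussian vectors. Our vectors lie on a $d$-dimensional manifold in a space of growing dimension, and the required accuracy varies exponentially from one coordinate to another. We borrow the Fourier approach to existence from \cite{KLP,HR}, the maximal-volume principle from \cite{GT}, and the idea of sample compression from \cite{LW}. What adapts these tools to the sphere is Lemma~\ref{lem:det}. It says, roughly, that a fraction $p$ of the sphere carries at least a fraction $p$ of the information in an analytic function. It supplies the constant in both the upper and the lower bound.

Section~\ref{sec:pre} fixes the notation and records the results we quote. Section~\ref{sec:main} states the covering and separation estimates and then the rates. The proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:end} describes what is left open.

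\section{Preliminaries}\label{sec:pre}

We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of the width, the alphabet, the directions and the target. We write $X\simeq Y$ if also $Y\lesssim X$. All functions are real, $d\ge1$, and $\log$ is the natural logarithm.

\subsection{Spherical harmonics and the activation}

Let $\omega$ be the uniform probability measure on $\Sd$, and let $\|\cdot\|$ be the norm of $\mathcal L^2(\omega)$. The space $\YY_m$ of spherical harmonics of degree $m$ has an orthonormal basis $\{Y_{m,\ell}\}_{\ell=1}^{N(m)}$, and $\Pi_m$ is the orthogonal projection onto it. As in \cite{LMX}, the ultraspherical coefficients are defined by
\[
\sigma(\theta\cdot\eta)=\sum_m\widehat\sigma(m)\sum_{\ell}Y_{m,\ell}(\theta)Y_{m,\ell}(\eta),
\qquad E_\sigma=\{m:\widehat\sigma(m)\neq0\}.
\]
The following assumption is in force throughout.

\begin{assumption}
The set $E_\sigma$ consists of all positive integers, all positive odd integers, or all positive even integers. There are $\rho>1$ and $\alpha\in\RR$ such that $|\widehat\sigma(m)|\simeq m^\alpha\rho^{-m}$ on $E_\sigma$.
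\end{assumption}

By \cite[Theorem 2]{LMX}, this holds for $\tanh$ with $\rho=\frac\pi2+(\frac{\pi^2}4+1)^{1/2}$, and for $\arctan t$ and $t/(1+t^2)$ with $\rho=1+\sqrt2$. It also holds for the logistic sigmoid, $1/(1+t^2)$ and $(1+t)/(1+t^2)$ after the constant $\widehat\sigma(0)$ is subtracted. This subtraction amounts to allowing one unquantized output bias.

Call $f$ \emph{compatible} if $\Pi_mf=0$ for $m\notin E_\sigma$. We use $\cH^r$ and $\Hol_{\rho_0}$ for the spaces of compatible functions with norms
\[
\|f\|_{\cH^r}^2=\sum_mm^{2r}\|\Pi_mf\|^2,\qquad
\|f\|_{\Hol_{\rho_0}}^2=\sum_m\rho_0^{2m}\|\Pi_mf\|^2 .
\]
Since $0\notin E_\sigma$, these are equivalent to the norms in \cite{LMX}.

For real $L$, let $\cP_L$ be the sum of the spaces $\YY_m$ with $m\in E_\sigma$ and $m\le L$. Let $\Lambda$ be the operator on $\cP_L$ that multiplies $\YY_m$ by $\rho^{L-m}$. As $L\to\infty$,
\begin{equation}\label{eq:DH}
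D(L):=\dim\cP_L\sim\gamma L^d,\qquad
H(L):=\log\det\Lambda=\log\rho\int_0^LD(t)\,dt\sim\frac{\gamma\log\rho}{d+1}L^{d+1}.
\end{equation}
Thus \eqref{eq:M} is the asymptotic solution of $H(M)=n\log Q$.

Define $v(\theta)\in\cP_L$ by $\langle v(\theta),P\rangle=P(\theta)$ for $P\in\cP_L$, and put $S_a=\sum_ja_jv(\theta_j)$. The addition formula gives $\|v(\theta)\|^2=D(L)$ and
\begin{equation}\label{eq:fa}
\Pi_mf_a=\widehat\sigma(m)\Pi_mS_a\quad(m\le L),\qquad
\|\Pi_mf_a\|\le n\|a\|_\infty|\widehat\sigma(m)|\sqrt{N(m)}\quad(m\ge0).
\end{equation}

\subsection{Tangential derivatives and quoted estimates}

Let $\TT=\{(\theta,e)\in\Sd\times\Sd:\theta\cdot e=0\}$ be the unit tangent bundle. The orthogonal group acts transitively on $\TT$. The invariant probability measure $\nu$ is also invariant under the geodesic flow
\[
g_t(\theta,e)=(\theta\cos t+e\sin t,\ -\theta\sin t+e\cos t).
\]
For $z=(\theta,e)$ write $\partial P(z)=e\cdot\nabla P(\theta)$, where $\nabla$ is the spherical gradient. Define $u(z)\in\cP_L$ by $\langle u(z),P\rangle=\partial P(z)$.

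Let $\Omega$ multiply $\YY_m$ by $(m(m+d-1)/d)^{1/2}$, so that $\Omega\ge\Id$ on $\cP_L$. Then
\begin{equation}\label{eq:iso}
\int u\otimes u\,d\nu=\Omega^2,\qquad
\|\Pi_m\Omega^{-1}u(z)\|^2=N(m)\quad(z\in\TT,\ m\in E_\sigma,\ m\le L).
\end{equation}
The first identity follows from $\int(\partial P)^2d\nu=d^{-1}\int|\nabla P|^2d\omega$. In the second, the left side is independent of $z$ by invariance, and the first identity gives its mean.

We use four known results.

\begin{lemma}\label{lem:known}
The following hold with an absolute constant $C$, for $0<\delta<1$.
\begin{enumerate}
\item[(a)] {\rm(\cite{Na}, \cite[Theorem 5.1.2]{BE})} Let $T$ be a trigonometric polynomial of degree at most $k$, and let $l>0$ be the length of $\{|T|\le1\}$ in one period. Then $\|T\|_\infty\le(C/l)^{2k}$. If $l\ge3\pi/2$, then $\|T\|_\infty\le e^{4k(2\pi-l)}$.
\item[(b)] {\rm(\cite[Theorem 8.3.23]{Ve} and the bounded differences inequality)} Consider a class of sets of VC dimension at most $V$, and $n\ge CV/\delta^2$ i.i.d.\ points. With probability at least $1-e^{-\delta^2n/2}$, the empirical measure of every set in the class is within $\delta$ of its probability.
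\item[(c)] {\rm(\cite{Tr})} Let $x_1,\dots,x_n\in\RR^D$ be i.i.d.\ with $\EE\,x_j\otimes x_j=\Id$ and $|x_j|^2=D$. Then $\frac1n\sum x_j\otimes x_j\le(1+\delta)\Id$ with probability at least $1-De^{-\delta^2n/(3D)}$.
\item[(d)] {\rm(\cite{Wa,PR})} At most $n$ real polynomials of degree at most $k$ in $l\le n$ variables realize at most $(Ckn)^l$ sign patterns, with zero counted as a sign.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}

Unless stated otherwise, $\theta_1,\theta_2,\dots$ are independent and uniform on $\Sd$. Alphabets may depend on $n$ but not on the directions. We first describe the networks $f_a$ without a scale factor and then deduce the rates.

\subsection{Covering and separation by quantized networks}

The first theorem says that the networks with bounded integer coefficients form a very fine net of a small ball of analytic functions. This remains true when a small proportion of the neurons is removed arbitrarily.

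\begin{theorem}[Covering]\label{thm:cover}
Let $s\ge0$ and $0<\eps\le1/4$. There is $c_0>0$ such that the following holds for all large $n$ and every integer $2\le Q\le\exp(c_0n^{1/d})$. Put $M=M(n,Q)$. With probability at least $1-e^{-c_0n}$, for every $g$ with $\|g\|_{\Hol_\rho}\le\rho^{-\eps M}$ and every $J\subset\{1,\dots,n\}$ with $|J|\ge(1-c_0)n$, there is $a\in\ZZ^n$ with
\[
\supp a\subset J,\qquad\|a\|_\infty\le Q-1,\qquad\|g-f_a\|_{\cH^s}\le\rho^{-(1-\eps)M}.
\]
\end{theorem}

The second theorem limits the amount of cancellation, for any alphabet.

\begin{theorem}[Separation]\label{thm:sep}
Let $0<\eps\le1/4$. There is $c_0>0$ such that the following holds for all large $n$ and every integer $2\le Q\le\exp(c_0n^{1/d})$. Put $M=M(n,Q)$. Let $\cA\subset\RR$ have at most $Q$ elements, each of them either zero or of modulus at least $1$. With probability at least $1-e^{-c_0M}$,
\[
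\|f_a\|\ge\rho^{-(1+\eps)M}\qquad\text{for all }a\in\cA^n\setminus\{0\}.
\]
\end{theorem}

For $\cA=\ZZ_A$ the two theorems apply with $Q=A+1$ and $Q=2A+1$ respectively. The corresponding values of $\log_2Q$ differ by less than one.

\subsection{Rates for Sobolev and analytic targets}

Fix $s\ge0$. For $X=\cH^r$ or $X=\Hol_{\rho_0}$, define
\[
\cE_n(X,\cA)=\sup_{\|f\|_X\le1}\ \inf_{f_n\in L_n^\sigma(\cA)}\|f-f_n\|_{\cH^s}.
\]
Let $A=A_n\ge1$ be any sequence of integers, and put
\[
R_n=\min\big\{n^{\frac1d},\ (n\log(2A+1))^{\frac1{d+1}}\big\}.
\]

\begin{theorem}\label{thm:sob}
Let $0\le s<r$. Almost surely, for all large $n$,
\[
\cE_n(\cH^r,\ZZ_A)\simeq R_n^{-(r-s)},
\]
with constants depending only on $d,\sigma,r,s$. If $\log A=o(n^{1/d})$, then almost surely
\[
(1-o(1))\,M(n,2A+1)^{-(r-s)}\le\cE_n(\cH^r,\ZZ_A)\le(1+o(1))\,M(n,A+1)^{-(r-s)}.
\]
If in addition $A\to\infty$, the two bounds are asymptotically equal.
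\end{theorem}

\begin{theorem}\label{thm:hol}
Let $s\ge0$ and $1<\rho_0\le\rho$. Almost surely, $-\log\cE_n(\Hol_{\rho_0},\ZZ_A)\simeq R_n$ for all large $n$. If $\log A=o(n^{1/d})$, then almost surely
\[
\rho_0^{-(1+o(1))M(n,2A+1)}\le\cE_n(\Hol_{\rho_0},\ZZ_A)\le\rho_0^{-(1-o(1))M(n,A+1)}.
\]
\end{theorem}

In both theorems the lower bounds allow $\Delta$ to depend on the target and on the directions. The upper bounds are attained with one deterministic integer $\Delta$ for the whole unit ball.

\begin{remark}
Suppose that some set of $Q^n$ functions, not necessarily networks, approximates the unit ball of $\Hol_\rho$ within $\rho^{-L}$ in $\mathcal L^2$. Projecting onto $\cP_L$ and comparing volumes gives $Q^n\ge e^{H(L)}$, so $L\le(1+o(1))M(n,Q)$. Hence for $\rho_0=\rho$ and $\log A=o(n^{1/d})$, random neurons attain the best error exponent of any code, at a cost of less than one additional bit per neuron.
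\end{remark}

The lower bound is not specific to fixed-point numbers. For example, it applies to every fixed floating-point format.

\begin{corollary}\label{cor:format}
Let $\cA\subset\RR$ be a fixed set with $2\le Q<\infty$ elements, and let $0\le s<r$. Almost surely,
\[
\cE_n(\cH^r,\cA)\ge(1-o(1))\,M(n,Q)^{-(r-s)}.
\]
\end{corollary}

At the other extreme, the rate in \eqref{eq:LMX} needs no digits after the binary point.

\begin{corollary}\label{cor:int}
Let $0\le s<r$. Almost surely, for all large $n$ and all $f$ with $\|f\|_{\cH^r}\le1$, there is $a\in\ZZ^n$ such that
\[
\|a\|_\infty\le\rho^{Cn^{1/d}},\qquad\|f-f_a\|_{\cH^s}\lesssim n^{-\frac{r-s}d}.
\]
There are also quasi-uniform sets of directions with this property. Likewise, for each sequence $A_n$ there are quasi-uniform sets with $\cE_n(\cH^r,\ZZ_A)\lesssim R_n^{-(r-s)}$.
\end{corollary}

Here quasi-uniform means that the mesh norm and the separation distance are both $\simeq n^{-1/d}$.

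\begin{remark}
Unlike \eqref{eq:LMX}, Corollary~\ref{cor:int} fails for some quasi-uniform sets. Let $\sigma=\tanh$ and $k=\lceil Cn^{2/d}\rceil$. Moving each point of a quasi-uniform set by $O(k^{-1/2})$ puts its first coordinate in $k^{-1}\ZZ$. For large $C$ the set stays quasi-uniform. Then $\langle f_a,\eta_1\rangle\in\widehat\sigma(1)k^{-1}\ZZ$ for all $a\in\ZZ^n$. A suitable small multiple of $\eta_1$ is therefore at distance $\gtrsim n^{-2/d}$ from every such $f_a$.
\end{remark}

\section{Proofs of the main results}\label{sec:proof}

The letters $C$ and $c$ denote positive constants that depend only on $d$, $\sigma$ and the function spaces. Constants with subscripts may also depend on $\eps$. The constant $c_0$ is chosen last, and $n$ is then taken large.

Write $B=n\log Q$ and $M=M(n,Q)$. For $2\le Q\le\exp(c_0n^{1/d})$, definition \eqref{eq:M} gives
\begin{equation}\label{eq:regime}
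n\lesssim B\simeq M^{d+1},\qquad\frac{M^d}n\simeq\frac{\log Q}M\lesssim c_0^{\frac d{d+1}}.
\end{equation}
In particular $M\to\infty$ uniformly in $Q$, and we may assume $Q\le\rho^{\eps M/4}$. We attach to each $\theta_j$ a uniform tangent direction $e_j$, so that the points $z_j=(\theta_j,e_j)$ are independent with law $\nu$.

\subsection{Proofs of the covering and separation estimates}

We start with three deterministic lemmas.

\begin{lemma}\label{lem:det}
Let $\beta$ be a finite positive measure on $\TT$ such that $T_\beta:=\int u\otimes u\,d\beta\le\Omega^2$ on $\cP_L$. Then for $K\ge1$,
\[
\tfrac12\log\det(\Id+K^{-2}\Lambda T_\beta\Lambda)\ge\beta(\TT)\big(H(L)-D(L)\log K\big).
\]
\end{lemma}

\begin{proof}
We use a standard matrix form of Jensen's inequality. For $X\ge0$ and $0\le T\le\Id$,
\begin{equation}\label{eq:jensen}
\log\det(\Id+X^{1/2}TX^{1/2})\ge\tr\big(T\log(\Id+X)\big).
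\end{equation}
To see this, note that the left side is concave in $T$ and the right side is linear. It is therefore enough to treat an orthogonal projection $T$. Choose an orthonormal basis $(x_i)$ of its range that diagonalizes $TXT$. The left side equals $\sum_i\log(1+\langle Xx_i,x_i\rangle)$, which is at least $\sum_i\langle\log(\Id+X)x_i,x_i\rangle$ by concavity of the logarithm.

Now take $T=\Omega^{-1}T_\beta\Omega^{-1}$ and $X=K^{-2}\Lambda^2\Omega^2$. On $\YY_m$ the operator $X$ is a scalar $\xi_m\ge K^{-2}\rho^{2(L-m)}$. By \eqref{eq:iso}, the right side of \eqref{eq:jensen} equals
\[
\beta(\TT)\sum_{m\in E_\sigma,\,m\le L}N(m)\log(1+\xi_m)\ge2\beta(\TT)\big(H(L)-D(L)\log K\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:remez}
Let $P\in\cP_k$ with $k\ge1$, and let $\lambda>0$. Put $p=\nu\{|\partial P|\le\lambda\}$ and $q=1-p$. Then
\[
\|P\|\le\lambda(C/p)^{3k}\quad\text{if }p>0,\qquad\qquad
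\|P\|\le C\lambda\exp(Ckq^{1/d})\quad\text{if }q\le c.
\]
\end{lemma}

\begin{proof}
The function $F=|\nabla P|^2$ is a spherical polynomial of degree at most $2k$. Since $P$ has mean zero, $\|P\|^2\le\max F$. For fixed $\theta$, the probability over $e$ that $|\partial P(\theta,e)|\le\lambda$ is at most $C'\lambda F(\theta)^{-1/2}$, with $C'=C'(d)$. Hence
\[
\omega\{F\le(2C'\lambda/p)^2\}\ge p/2,\qquad\omega\{F>(2C'\lambda)^2\}\le2q.
\]
Use polar coordinates about a maximum point of $F$. They express $\omega$ as an average, over the great circles through that point, of the probability measure proportional to $|\sin t|^{d-1}dt$. So the first set meets one such circle in length at least $cp$. The second set meets one such circle in length at most $Cq^{1/d}$. Apply the two parts of Lemma~\ref{lem:known}(a) to the restrictions of $F$ to these circles.
\end{proof}

Let
\[
\phi(t)=\Big|\frac1Q\sum_{k=0}^{Q-1}e^{ikt}\Big|^2.
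\]
This is the characteristic function of the difference of two independent uniform variables on $\{0,\dots,Q-1\}$. Its mean over a period is $1/Q$, and $\max\{0,1-Q^2t^2/2\}\le\phi(t)\le1$.

\begin{lemma}\label{lem:osc}
Let $P\in\cP_L$, $K>0$ and $\cU=\{z\in\TT:|\partial P(z)|>K\}$. Then
\[
\int_\TT\phi(P(\theta))\,Q^{\one_\cU(z)}\,d\nu(z)\le1+18L/K.
\]
\end{lemma}

\begin{proof}
The function $\Psi(t)=\int_0^t(Q\phi-1)$ is periodic, and $|\Psi|\le2\pi$. Let $T$ be the restriction of $P$ to a great circle. If $T$ is not constant, the zeros of $T'-K$, $T'+K$ and $T''$ cut the circle into at most $6L$ arcs. On an arc where $|T'|>K$, the function $1/T'$ is monotone and of one sign. Integration by parts over that arc gives
\[
\Big|\int(Q\phi(T)-1)\,dt\Big|=\Big|\int\frac{(\Psi\circ T)'}{T'}\,dt\Big|\le\frac{6\pi}K.
\]
Sum over the arcs and use the invariance of $\nu$ under the geodesic flow. This gives $\int_\cU Q\phi(P)\,d\nu\le\nu(\cU)+18L/K$. Outside $\cU$ use $\phi\le1$.
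\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Set
\[
L=(1-\eps/2)M,\quad D=D(L),\quad H=H(L),\quad R=\rho^{\eps M/2},\quad K=M^2.
\]
By \eqref{eq:DH}, $H\simeq B$ and $H\le(1-\eps/2)B$. For $P\in\cP_L$ put $\cU(P)=\{|\partial P|>K\}$ and $q(P)=\nu(\cU(P))$. The second estimate of Lemma~\ref{lem:remez} gives $q_0\in(0,1)$, independent of $c_0$, such that
\begin{equation}\label{eq:q0}
\|P\|>R\quad\Longrightarrow\quad q(P)\ge q_0 .
\end{equation}
Fix $\delta=q_0\eps/20$. Each $\cU(P)$ is the preimage under $u$ of a union of two half-spaces. The class of these sets therefore has VC dimension at most $CD$.

\medskip\noindent\textbf{Step 1: a Fourier identity.}
Fix $J$. Let $a_j$, $j\in J$, be independent with characteristic function $\phi$, and let $a_j=0$ for $j\notin J$. Let $G=\Lambda Z$, where $Z$ is a standard Gaussian vector in $\cP_L$ independent of everything else. For $y\in\cP_L$,
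\begin{equation}\label{eq:fourier}
\EE_a\,e^{-\frac12\|\Lambda(S_a-y)\|^2}
=\EE_a\EE_G\,e^{i\langle G,S_a-y\rangle}
=\EE_G\Big[\cos\langle G,y\rangle\prod_{j\in J}\phi(G(\theta_j))\Big].
\end{equation}
Define
\[
\Phi_0(J)=\EE_G\Big[\one_{\|G\|\le R}\prod_{j\in J}\phi(G(\theta_j))\Big],\qquad
\Phi_1(J)=\EE_G\Big[\one_{\|G\|>R}\prod_{j\in J}\phi(G(\theta_j))\Big].
\]
Since $\phi\ge0$ and $\cos1>1/2$, the quantity \eqref{eq:fourier} is at least $\frac12\Phi_0(J)-\Phi_1(J)$ for all $y$ with $\|y\|\le1/R$.

Suppose that every coordinate of $G$ in the basis $\{Y_{m,\ell}\}$ is at most $(nQD)^{-1}$ in modulus. Then $|G(\theta)|\le(nQ)^{-1}$ everywhere, and the product is at least $1/2$. A standard normal variable lies in $[-x,x]$ with probability at least $x/3$ when $x\le1$. Hence, for all directions and all $J$,
\begin{equation}\label{eq:Phi0}
\Phi_0(J)\ge\tfrac12(3nQD)^{-D}e^{-H}\ge e^{-H-\delta B}.
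\end{equation}
The last step uses \eqref{eq:regime}: $D\log(3nD)=o(B)$, and $D\log Q\le\delta B/2$ when $c_0$ is small.

\medskip\noindent\textbf{Step 2: the distribution of $q(G)$.}
We claim that
\begin{equation}\label{eq:small}
\PP\{q(G)\le t\}\le e^{-(1-t-3\delta)H}\qquad(t\ge0).
\end{equation}
Let $n'=\lceil D\sqrt M\rceil$. By Lemma~\ref{lem:known}(b),(c) and \eqref{eq:iso}, we can fix points $w_1,\dots,w_{n'}\in\TT$ with two properties. Their empirical measure is within $\delta$ of $\nu$ on every $\cU(P)$, and $\sum_iu(w_i)\otimes u(w_i)\le(1+\delta)n'\Omega^2$.

If $q(G)\le t$, then $|\partial G(w_i)|\le K$ for all $i$ in some set $I$ with $|I|\ge(1-t-\delta)n'$. For a fixed such $I$, let $\beta$ give mass $1/((1+\delta)n')$ to each $w_i$ with $i\in I$. Then $T_\beta\le\Omega^2$ and $1-t-2\delta\le\beta(\TT)\le1$. Lemma~\ref{lem:det} yields
\begin{align*}
\PP\{|\partial G(w_i)|\le K\text{ for all }i\in I\}
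&\le e^{n'/2}\,\EE\exp\Big(-\frac1{2K^2}\sum_{i\in I}\partial G(w_i)^2\Big)\\
&\le e^{n'/2}\det(\Id+K^{-2}\Lambda T_\beta\Lambda)^{-1/2}
\le e^{n'/2}K^De^{-(1-t-2\delta)H}.
\end{align*}
There are at most $2^{n'}$ sets $I$, and $n'+D\log K=o(H)$. This proves \eqref{eq:small}.

\medskip\noindent\textbf{Step 3: the estimate of $\Phi_1$.}
Let $\cG$ be the event that the empirical measure of $z_1,\dots,z_n$ is within $\delta$ of $\nu$ on every $\cU(P)$. For small $c_0$, Lemma~\ref{lem:known}(b) and \eqref{eq:regime} give $\PP(\cG)\ge1-e^{-\delta^2n/2}$. We also take $c_0\le\delta$ so small that there are at most $2^{\delta n}\le e^{\delta B}$ admissible sets $J$.

Fix $P\in\cP_L$. On $\cG$, at least $(q(P)-2\delta)n$ of the points $z_j$, $j\in J$, lie in $\cU(P)$. By independence and Lemma~\ref{lem:osc},
\begin{align*}
\EE\Big[\one_\cG\prod_{j\in J}\phi(P(\theta_j))\Big]
&\le Q^{-(q(P)-2\delta)n}\prod_{j\in J}\EE\Big[\phi(P(\theta_j))\,Q^{\one_{\cU(P)}(z_j)}\Big]\\
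&\le Q^{-(q(P)-2\delta)n}(1+18/M)^n\le e^{-(q(P)-3\delta)B}.
\end{align*}
Put $P=G$, integrate over $\{\|G\|>R\}$, and sum over $J$. By \eqref{eq:q0}, $q(G)$ lies in one of the intervals $[t,t+\delta]$ with $t\in\{q_0,q_0+\delta,\dots\}$ and $t\le1$. Using \eqref{eq:small} and $q_0(B-H)\ge10\delta B$, we get
\[
\EE\Big[\one_\cG\sum_J\Phi_1(J)\Big]
\le e^{4\delta B}\sum_te^{-tB}e^{-(1-t-4\delta)H}
\le\frac2\delta\,e^{-H+8\delta B-q_0(B-H)}
\le\frac2\delta\,e^{-H-2\delta B}.
\]
By Markov's inequality,
\begin{equation}\label{eq:Phi1}
\Phi_1(J)\le\tfrac14e^{-H-\delta B}\qquad\text{for all admissible }J,
\end{equation}
except with probability at most $e^{-\delta^2n/2}+8\delta^{-1}e^{-\delta B}\le e^{-c_0n}$.

\medskip\noindent\textbf{Step 4: conclusion.}
Assume \eqref{eq:Phi1}. Given $g$ and $J$, put
\[
y=\sum_{m\in E_\sigma,\,m\le L}\widehat\sigma(m)^{-1}\Pi_mg .
\]
Then $\|y\|\le M^C\rho^{-\eps M}\le1/R$. By \eqref{eq:Phi0} and \eqref{eq:Phi1}, the quantity \eqref{eq:fourier} is at least $\frac14e^{-H-\delta B}$. Hence some $a\in\ZZ^n$ supported in $J$, with $\|a\|_\infty\le Q-1$, satisfies $\|\Lambda(S_a-y)\|^2\le CB$.

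By \eqref{eq:fa}, the degrees $m\le L$ contribute at most $M^C\rho^{-L}$ to $\|g-f_a\|_{\cH^s}$. The higher degrees of $g$ contribute at most $M^C\rho^{-L}$, and those of $f_a$ at most $nQM^C\rho^{-L}$. Since $Q\le\rho^{\eps M/4}$ and $n\lesssim M^{d+1}$, the sum is at most $\rho^{-(1-\eps)M}$.
\end{proof}

For the separation estimate, a union bound over all coefficient vectors is too wasteful. Neurons concentrated in a small region cancel more easily, so each vector must be counted together with the region it occupies.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Now set
\[
L=(1+\eps/2)M,\quad D=D(L),\quad H=H(L),\quad\zeta=\rho^{-\eps M/3},\quad\kappa=n/D.
\]
By \eqref{eq:DH}, $H\ge(1+\eps)B$. By \eqref{eq:regime}, we can make $\kappa$ as large as we wish by decreasing $c_0$, and we may assume $L\le n$ and $2D\le n$.

Call $a$ \emph{short} if $\|\Lambda S_a\|\le\zeta$. By \eqref{eq:fa}, $\|\Lambda S_a\|\le M^C\rho^L\|f_a\|$. So every $a$ with $\|f_a\|<\rho^{-(1+\eps)M}$ is short, and it suffices to exclude nonzero short vectors in $\cA^n$.

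Put $W(z)=\Lambda u(z)$ and $W_j=W(z_j)$. For $I\subset\{1,\dots,n\}$ write $i=|I|$. Let $V(I)$ be the $i$-dimensional volume of the parallelepiped spanned by $(W_l)_{l\in I}$, with $V(\emptyset)=1$. Define
\begin{gather*}
\Gamma_I=\Id+\sum_{l\in I}W_l\otimes W_l,\qquad
\cS_I=\{z\in\TT:\langle\Gamma_I^{-1}W(z),W(z)\rangle\le n+1\},\\
p_I=\nu(\cS_I),\qquad\bar I=\{j:z_j\in\cS_I\}.
\end{gather*}
Since $W_l\otimes W_l\le\Gamma_I$ for $l\in I$, we have $I\subset\bar I$.

\medskip\noindent\textbf{Step 1: a subset of maximal volume.}
Let $a\ne0$, and let $I$ maximize $V$ among the subsets of $\supp a$. Since $\|W_j\|>1$, we have $1\le i\le D$. We claim that
\begin{equation}\label{eq:base}
\supp a\subset\bar I,\qquad V(I)\ge3^{-i}Q^{(1+\eps/2)p_In}.
\end{equation}

For $j\in\supp a\setminus I$ write $W_j=\sum_{l\in I}x_lW_l+y$, with $y$ orthogonal to all $W_l$, $l\in I$. Adding $j$ to $I$ multiplies the volume by $\|y\|$. Exchanging $l$ for $j$ multiplies it by at least $|x_l|$. Thus $\|y\|\le1$ and $|x_l|\le1$. By Cauchy--Schwarz, $\langle W_j,P\rangle^2\le(i+1)\langle\Gamma_IP,P\rangle$ for all $P\in\cP_L$. Taking $P=\Gamma_I^{-1}W_j$ shows that $j\in\bar I$.

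Next apply Lemma~\ref{lem:det} with $\beta=\nu|_{\cS_I}$ and $K=\sqrt{n+1}$. The operator $X=K^{-2}\Lambda T_\beta\Lambda$ satisfies $\tr(\Gamma_I^{-1}X)\le1$ by the definition of $\cS_I$. Therefore
\[
e^{2p_I(H-D\log K)}\le\det(\Id+X)\le\det(\Gamma_I+X)\le e\det\Gamma_I
=e\sum_{I'\subset I}V(I')^2\le e\,2^iV(I)^2.
\]
The equality is the expansion in principal minors of the Gram matrix. Since $H-D\log K\ge(1+\eps/2)B$, the claim follows.

\medskip\noindent\textbf{Step 2: the size of $\bar I$.}
Put $\delta=\eps/12$. Let $\cG$ be the event that
\begin{equation}\label{eq:closure}
|\bar I|\le(1+\eps/2)p_In+\delta\kappa i\qquad\text{for all $I$ with }1\le i\le D.
\end{equation}
We show that $\cG$ fails with probability at most $e^{-c_2M}$ for some $c_2>0$.

Fix $I$ and condition on $(z_l)_{l\in I}$. Then $|\bar I|-i$ is binomial with parameters $n-i$ and $p_I$. Put $x=(D/i)^{1/d}\ge1$ and $h=\delta\kappa i/2$. We may assume $\delta\kappa\ge2$. If \eqref{eq:closure} fails for $I$, the binomial variable then exceeds $(1+\eps/2)p_In+h$. By Chernoff's bounds, this has probability at most
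\begin{equation}\label{eq:chernoff}
\min\big\{e^{-\eps h/4},\ (enp_I/h)^h\big\}
=\min\big\{e^{-\eps h/4},\ (2ex^dp_I/\delta)^h\big\}.
\end{equation}

When $x$ is large, $p_I$ is very small. Indeed, choose $k\le Ci^{1/d}$ with $D(k)>i$. Then $k\le CL/x\le L/2$. There is $P\in\cP_k$ with $\|P\|=1$ and $\partial P(z_l)=0$ for all $l\in I$. The vector $\Lambda^{-1}P$ is orthogonal to these $W_l$, so
\[
\langle\Gamma_I\Lambda^{-1}P,\Lambda^{-1}P\rangle=\|\Lambda^{-1}P\|^2\le\rho^{-L}.
\]
For $z\in\cS_I$, Cauchy--Schwarz gives
\[
|\partial P(z)|=|\langle\Lambda^{-1}P,W(z)\rangle|\le\sqrt{n+1}\,\rho^{-L/2}\le\rho^{-L/3}.
\]
The first estimate of Lemma~\ref{lem:remez} now yields $p_I\le C\rho^{-L/(9k)}\le Ce^{-cx}$.

Use the second term of \eqref{eq:chernoff} when $x$ exceeds a large constant depending on $\eps$, and the first term otherwise. In both cases the probability is at most $e^{-2c_1\kappa ix}$, where $c_1>0$ does not depend on $\kappa$. For large $\kappa$, uniformly in $x\ge1$,
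\[
\binom ni\le(e\kappa x^d)^i\le e^{c_1\kappa ix}.
\]
Since $ix\ge D^{1/d}\gtrsim M$, summing over $I$ proves the bound on the failure probability.

We have $B/D\le H/D\le2M\log\rho$, and hence $Q^{\delta\kappa}=e^{\delta B/D}\le\zeta^{-1/2}$. On $\cG$, the set $I$ of Step 1 therefore satisfies
\begin{equation}\label{eq:vol}
V(I)\ge3^{-i}\zeta^{i/2}Q^{|\bar I|}.
\end{equation}

\medskip\noindent\textbf{Step 3: the union bound.}
Fix $I$ with $1\le i\le D$. Let $\mathcal F_I$ be the event that \eqref{eq:vol} holds and that some short $a\in\cA^n$ has $I\subset\supp a\subset\bar I$.

For $l\in I$ realize $z_l$ as $g_{t_l}(z_l^0)$, where $z_l^0$ has law $\nu$, $t_l$ is uniform on $[0,2\pi)$, and all these variables are independent. Condition on everything except $t=(t_l)_{l\in I}$. For $j\notin I$, the relation $j\in\bar I$ means
\[
(n+1)\det\Gamma_I-\langle\operatorname{adj}(\Gamma_I)W_j,W_j\rangle\ge0.
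\]
The left side is a polynomial of degree at most $2LD$ in the $2i$ variables $\cos t_l,\sin t_l$. By Lemma~\ref{lem:known}(d), the set $\bar I$ takes at most $n^{Ci}$ values as $t$ varies.

Fix one such value $J$. There are at most $Q^{|J|}$ vectors $a\in\cA^n$ with $I\subset\supp a\subset J$. Fix one of them, and consider $F(t)=\Lambda S_a\in\cP_L\cong\RR^D$. Put $V_J=3^{-i}\zeta^{i/2}Q^{|J|}$. We bound the measure of
\begin{equation}\label{eq:set}
\{t:\ \|F(t)\|\le\zeta,\ V(I)\ge V_J\}.
\end{equation}

We have $\partial F/\partial t_l=a_lW_l$ and $|a_l|\ge1$. By the Cauchy--Binet formula, at each point of \eqref{eq:set} some $i$ coordinates of $F$ have a Jacobian determinant of modulus at least $D^{-i/2}V_J$. There are at most $D^i$ choices of coordinates. Prescribing their values gives $i$ equations of degree at most $L$ in $\cos t_l,\sin t_l$, together with the $i$ equations of the circles. By B\'ezout's theorem, this system has at most $(2L)^i$ nondegenerate solutions. The values lie in $[-\zeta,\zeta]^i$. The area formula therefore bounds the measure of \eqref{eq:set} by
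\[
D^i\,\frac{(2L)^i(2\zeta)^i}{D^{-i/2}V_J}\le(n^C\zeta^{1/2})^i\,Q^{-|J|}.
\]

Summing over $a$ and $J$ gives $\PP(\mathcal F_I)\le(n^C\zeta^{1/2})^i$, with a larger $C$. By \eqref{eq:base} and \eqref{eq:vol}, a nonzero short vector in $\cA^n$ exists with probability at most
\[
e^{-c_2M}+\sum_{i\ge1}\big(n^{C+1}\rho^{-\eps M/6}\big)^i\le e^{-c_0M},
\]
where we used $n\lesssim M^{d+1}$.
\end{proof}

\subsection{Proofs of the rate theorems}

The exceptional probabilities in Theorems~\ref{thm:cover} and~\ref{thm:sep} are summable in $n$. For each $\eps$ and each admissible sequence of alphabets, their conclusions therefore hold almost surely for all large $n$.

\begin{proof}[Proof of Theorems~\ref{thm:sob} and~\ref{thm:hol}]
\textbf{Upper bounds.}
Let
\[
Q=\min\{A+1,\lfloor\exp(c_0n^{1/d})\rfloor\},\qquad M=M(n,Q),\qquad k=(1-3\eps)M.
\]
Let $f$ lie in the unit ball of $\cH^r$ or of $\Hol_{\rho_0}$, and set $\rho_0=1$ in the first case. Its projection $P$ onto $\cP_k$ satisfies $\|P\|_{\Hol_\rho}\le(\rho/\rho_0)^k$. Take
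\begin{equation}\label{eq:Delta}
\Delta=\big\lceil(\rho/\rho_0)^k\rho^{\eps M}\big\rceil .
\end{equation}
Theorem~\ref{thm:cover}, applied to $g=P/\Delta$, gives $a\in\ZZ_A^n$ with
\[
\|P-\Delta f_a\|_{\cH^s}\le\Delta\rho^{-(1-\eps)M}\le2\rho_0^{-k}\rho^{-\eps M}.
\]
Adding the truncation error $\|f-P\|_{\cH^s}$, we obtain
\begin{equation}\label{eq:upper}
\cE_n(\cH^r,\ZZ_A)\le(1+o(1))\,k^{s-r},\qquad
\cE_n(\Hol_{\rho_0},\ZZ_A)\le Ck^s\rho_0^{-k}.
\end{equation}
With $\eps=1/4$ we have $k\simeq R_n$, which gives the stated orders. If $\log A=o(n^{1/d})$, then $Q=A+1$ for large $n$, whatever the value of $\eps$. Letting $\eps\to0$ along a sequence gives the sharper upper bounds.

\medskip\noindent\textbf{Lower bounds.}
Let $\cA$, $Q$ and $M$ be as in Theorem~\ref{thm:sep}, and suppose that all elements of $\cA$ have modulus at most $\rho^{\eps M/2}$. Let $m$ be the least element of $E_\sigma$ with $m\ge(1+2\eps)M$. For every nonzero $a\in\cA^n$, \eqref{eq:fa} and Theorem~\ref{thm:sep} give
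\[
\|\Pi_mf_a\|_{\cH^s}\le M^C\rho^{\eps M/2}\rho^{-(1+2\eps)M}
\le M^C\rho^{-\eps M/2}\|f_a\|_{\cH^s}.
\]
Thus the cosine of the angle in $\cH^s$ between $Y_{m,1}$ and $f_a$ tends to zero, uniformly in $a$. The distance from $Y_{m,1}$ to $L_n^\sigma(\cA)$ is therefore at least $(1-o(1))m^s$. Normalizing $Y_{m,1}$ in the target space yields
\begin{equation}\label{eq:lower}
\cE_n(\cH^r,\cA)\ge(1-o(1))\,m^{s-r},\qquad
\cE_n(\Hol_{\rho_0},\cA)\ge\tfrac12\rho_0^{-m}.
\end{equation}

This applies to $\cA=\ZZ_A$ with $Q=2A+1$ whenever $2A+1\le\exp(c_0n^{1/d})$. The choice $\eps=1/4$ gives the stated orders in this range. When $\log A=o(n^{1/d})$, letting $\eps\to0$ gives the sharper lower bounds.

For larger $A$ we have $R_n\simeq n^{1/d}$. Choose $k\simeq n^{1/d}$ with $D(k)>n$. Some nonzero element of $\cP_k$ is orthogonal in $\cH^s$ to all of $L_n^\sigma$. The two errors are then at least $k^{s-r}$ and $\rho_0^{-k}$.
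\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:format}]
Rescale $\cA$ so that its smallest nonzero modulus is $1$. This does not change $L_n^\sigma(\cA)$. Then \eqref{eq:lower} applies for every $\eps$ and all large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:int}]
Use the upper bound with $\eps=1/4$ and $A+1=\lfloor\exp(c_0n^{1/d})\rfloor$. The number $\Delta$ in \eqref{eq:Delta} is an integer. So the coefficients $\Delta a_j$ are integers of modulus at most $\rho^{Cn^{1/d}}$.

It remains to construct quasi-uniform directions. The expected number of points $\theta_j$ having another sample point within distance $hn^{-1/d}$ is at most $Ch^dn$. Fix $h$ small. With probability at least $1/2$, there are at most $\lfloor c_0n\rfloor$ such points. Choose a sample for which this and the conclusion of Theorem~\ref{thm:cover} both hold, and delete $\lfloor c_0n\rfloor$ points including all of these.

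Now insert $\lfloor c_0n\rfloor$ new points one at a time, each as far as possible from the current set. By a volume comparison, every insertion distance is $\gtrsim n^{-1/d}$. These distances do not increase, and the new points are separated by the last of them, which is therefore $\lesssim(c_0n)^{-1/d}$. It also bounds the final mesh norm. The resulting set is quasi-uniform. Apply Theorem~\ref{thm:cover} with $J$ the set of retained indices. The new points receive coefficient zero, and \eqref{eq:upper} follows as before, for any prescribed $A$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For random directions and a fixed analytic activation, resolving degree $M$ costs $H(M)\simeq M^{d+1}$ digits. There are about $M^d$ lower harmonics, and most of them must be controlled to about $M$ digits. The covering estimate shows that these digits can be spread over the neurons as thinly as one ternary digit each. The separation estimate shows that they cannot be saved, even though the target contains only about $M^d$ digits of information at that resolution.

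Several questions remain. For bounded $A$ we have not determined the asymptotic constant, and we expect the lower bound with $M(n,2A+1)$ to be the true one. Our upper bound uses a nonnegative characteristic function, so it reaches the alphabet $\{-1,1\}$ only if each direction is used twice. The Sobolev lower bound concerns random directions, and we do not know whether specially structured directions can do better. Finally, only the outer coefficients are quantized here, and the covering theorem is an existence statement. It would be interesting to know which exponents an efficient algorithm can reach.

\end{document}
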